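# Quasimetric Value Functions under Reward Shaping: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In goal-conditioned reinforcement learning (GCRL) with sparse rewards, the negated optimal value function obeys the triangle inequality. The main theorem of Valieva and Banerjee (2024) asserts that this property survives reward shaping with any admissible potential, $\phi\ge Q^\ast$. **That theorem is false as stated, so it has no proof at full strength.** It fails with one state and three actions, for every discount factor $\gamma\in(0,1)$, even with the potential its authors propose. We prove its conclusion under the stronger hypothesis $\frac{1-\gamma}{2}Q^\ast\le\phi\le0$, which every non-positive admissible potential meets after rescaling. The proof takes a few lines from the Bellman equation and covers stochastic dynamics and general goal mappings. The constant $\frac{1-\gamma}{2}$ is best possible for general goal mappings, and within a factor of two of best possible when goals are state-action pairs.

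## 1 Introduction

A goal-conditioned value function records the cost of pursuing each goal from each starting point, so it is natural to regard it as a distance. This distance need not be symmetric, but with sparse rewards it satisfies the triangle inequality (Liu et al., 2023). Several critic architectures are built around that fact.

Sparse rewards are difficult to learn from, and one would like to add shaping rewards without losing the inequality. Valieva and Banerjee (2024, Proposition 1) state that it is enough for the shaping potential to be an upper bound on the optimal value. Their argument adapts that of Liu et al., joining two optimal policies at a random hitting time.

In this paper, we show that the statement itself needs repair. Shaping subtracts a heuristic distance from the true distance, and a difference of two distances need not obey the triangle inequality. Discounting does, however, leave some slack in the unshaped inequality, and a sufficiently small potential fits inside it.

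Our contributions are the following:

- We refute the stated theorem with a three-point example, and identify a step of its proof that fails.
- We prove a corrected theorem without optimal policies, policy concatenation or stopping times. The case $\phi=0$ reproves the triangle inequality of Liu et al.
- We show that the constant in the corrected theorem cannot be increased in general.

## 2 Background

This section fixes the model and records the two standard facts that we use.

### 2.1 Goal-conditioned RL

Consider an MDP with states $\mathcal S$, actions $\mathcal A$, transition kernel $T$ and discount $\gamma\in(0,1)$. Write $\mathcal X=\mathcal S\times\mathcal A$, and let $M$ map $\mathcal X$ onto a goal space $\mathcal G$. The sparse reward $R(x,g)$ is $0$ if $M(x)=g$ and $-1$ otherwise. Reaching the goal does not end the process. Define

$$Q^\pi(x,g)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tR(x_t,g)\,\Big|\,x_0=x\Big],\qquad Q^\ast=\sup_\pi Q^\pi .$$

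Then $-\frac1{1-\gamma}\le Q^\ast\le0$, and $Q^\ast(x,g)\le-1$ whenever $M(x)\ne g$.

The only result we quote without proof is the Bellman optimality equation (Puterman, 1994, Chapter 6):

$$Q^\ast(\cdot,g)=R(\cdot,g)+\gamma PQ^\ast(\cdot,g),\qquad (Pf)(x)=\mathbb E_{s'\sim T(\cdot|x)}\sup_{a'}f(s',a').\tag{1}$$

On uncountable spaces we make the usual measurability assumptions under which it holds. The operator $P$ is monotone, and $P(cf+k)=cPf+k$ for constants $c\ge0$ and $k$.

### 2.2 Potential-based Shaping

A bounded potential $\phi:\mathcal X\times\mathcal G\to\mathbb R$ adds the term

$$F(x,x',g)=\gamma\phi(x',g)-\phi(x,g)$$

to the reward. Let $Q_F^\pi$ and $Q_F^\ast$ denote the values under $R+F$. Along every trajectory,

$$\sum_{t<n}\gamma^tF(x_t,x_{t+1},g)=\gamma^n\phi(x_n,g)-\phi(x_0,g).$$

Letting $n\to\infty$ gives the familiar identities (Ng et al., 1999; Wiewiora et al., 2003)

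$$Q_F^\pi=Q^\pi-\phi,\qquad Q_F^\ast=Q^\ast-\phi.\tag{2}$$

We call $\phi$ *admissible* if $\phi\ge Q^\ast$ everywhere. Valieva and Banerjee propose the potential

$$\phi(x,g)=-\frac{1-\gamma^{d(x,g)/\eta}}{1-\gamma},\tag{3}$$

where $d(x,g)$ is the angle between the vectors $M(x)$ and $g$, divided by $\pi$. Their experiments use $\eta=0.02$.

## 3 Triangle Inequality

We first treat the optimal value function, and then draw the consequences for on-policy values.

### 3.1 Optimal Value Function

All our positive results come from one lemma, which measures the slack in the unshaped inequality. For two goals, set

$$Q^\ast(g,g')=\inf_{y:\,M(y)=g}Q^\ast(y,g'),$$

and define $Q_F^\ast(g,g')$ in the same way. When $M$ is the identity, these are the ordinary values.

**Lemma 1.** *For all $x\in\mathcal X$ and $g,g'\in\mathcal G$,*

$$Q^\ast(x,g')\ \ge\ Q^\ast(x,g)+Q^\ast(g,g')+(1-\gamma)\,Q^\ast(x,g)\,Q^\ast(g,g').$$

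**Proof:** Put $U=1+(1-\gamma)Q^\ast$, which takes values in $[0,1]$. The claim is equivalent to $U(x,g)\,U(g,g')\le U(x,g')$, and Eq. 1 becomes

$$U(\cdot,g)=(1-\gamma)\mathbf 1[M(\cdot)=g]+\gamma PU(\cdot,g).$$

Let $f=U(g,g')\,U(\cdot,g)$ and $h=U(\cdot,g')$, and let $m\in[0,1]$ be the least non-negative constant with $f\le h+m$.

- If $M(x)=g$, then $f(x)\le U(g,g')\le h(x)$.
- If $M(x)\ne g$, then $f(x)=\gamma Pf(x)\le\gamma Ph(x)+\gamma m\le h(x)+\gamma m$.

Hence $m\le\gamma m$, so $m=0$. ∎

#### 3.1.1 Case I: $\mathcal G\equiv\mathcal S\times\mathcal A$

Here $M$ is the identity. Proposition 1 of Valieva and Banerjee (2024) asserts that admissibility alone implies

$$Q_F^\ast(x^1,x^2)+Q_F^\ast(x^2,x^3)\le Q_F^\ast(x^1,x^3)\qquad\text{for all }x^1,x^2,x^3\in\mathcal X.\tag{4}$$

**Proposition 1 (counterexample).** *For every $\gamma,\eta\in(0,1)$, there is an MDP with one state and three actions in which the potential of Eq. 3 is admissible and Eq. 4 fails.*

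**Proof:** Let $\mathcal X=\{x^1,x^2,x^3\}$. With only one state, the agent can play the goal action at every step after the first. So $Q^\ast(x,g)$ is $0$ if $x=g$ and $-1$ otherwise.

Represent the state by $0$ and the actions by distinct unit vectors in $\mathbb R^3$, chosen so that

$$d(x^1,x^2)=d(x^2,x^3)=\eta,\qquad 0<d(x^1,x^3)<\eta .$$

To do this, put the second vector at the north pole and the other two close together on the circle at angle $\pi\eta$ from it. Then, for some $\delta\in(0,1)$, Eqs. 3 and 2 give

$$Q^\ast=-\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix},\qquad \phi=-\begin{pmatrix}0&1&\delta\\1&0&1\\\delta&1&0\end{pmatrix},\qquad Q_F^\ast=-\begin{pmatrix}0&0&1-\delta\\0&0&0\\1-\delta&0&0\end{pmatrix}.$$

Thus $\phi\ge Q^\ast$, but Eq. 4 reads $0+0\le-(1-\delta)$. ∎

In this example $-\phi$ is a metric. The heuristic is also *consistent*, meaning that $R+F\le0$ on every transition. Adding these two hypotheses therefore does not rescue the statement.

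The original proof uses the equality $Q_F^{\pi_{1\to2}}(x^1,x^3)=q^1_{1\to2}+q^2_{2\to3}$, which splits the return of the concatenated policy into two legs. However, $q^1_{1\to2}$ is defined with the rewards for goal $x^2$, whereas the left side uses goal $x^3$ throughout. In our example that policy follows $x^1,x^2,x^3,x^3,\dots$. The left side is $-1-\gamma+\delta$, which is strictly below the right side, $-\gamma^2$.

The failure also occurs with potentials that ignore the action.

**Example 1.** Let $\mathcal S=\mathcal A=\{1,2,3\}$, where action $a$ leads to state $a$. Take the admissible potential $\phi(s,a,g)=\max_{a'}Q^\ast(s,a',g)$, so that $Q^\ast_F$ vanishes exactly on optimal actions. Let $x^1=(1,2)$, $x^2=(2,3)$ and $x^3=(3,3)$. The action in $x^1$ is optimal for goal $x^2$, and the action in $x^2$ is optimal for goal $x^3$, since each moves directly to the goal's state. For goal $x^3$, however, $x^1$ wastes one step. Eq. 4 reads $0+0\le-\gamma$.

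We now give the corrected theorem.

**Proposition 2 (corrected theorem).** *Eq. 4 holds, for arbitrary transition kernels, whenever*

$$\tfrac{1-\gamma}{2}\,Q^\ast\le\phi\le0.\tag{5}$$

**Proof:** By Eq. 2, the hypothesis says that

$$Q^\ast\le Q_F^\ast\le\tfrac{1+\gamma}2\,Q^\ast .\tag{6}$$

In particular $Q_F^\ast\le0$, which settles the cases $x^1=x^2$ and $x^2=x^3$. Otherwise $p=-Q^\ast(x^1,x^2)$ and $q=-Q^\ast(x^2,x^3)$ are both at least $1$, so $pq\ge(p+q)/2$. Eq. 6 and Lemma 1 then give

$$\begin{aligned}Q_F^\ast(x^1,x^3)\ \ge\ Q^\ast(x^1,x^3)\ &\ge\ -(p+q)+(1-\gamma)pq\\ &\ge\ -\tfrac{1+\gamma}2(p+q)\ \ge\ Q_F^\ast(x^1,x^2)+Q_F^\ast(x^2,x^3).\end{aligned}\tag{7}$$

This is Eq. 4. ∎

If $\phi$ is admissible and non-positive, then $\frac{1-\gamma}2\phi$ satisfies Eq. 5. So whenever Eq. 3 is admissible, replacing its denominator $1-\gamma$ by $2$ guarantees the triangle inequality.

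#### 3.1.2 Case II: $\mathcal G\not\equiv\mathcal S\times\mathcal A$

For deterministic dynamics, Valieva and Banerjee follow Liu et al. in reducing this case to Case I through the identity

$$Q_F^\ast(x,g)=\sup_{y:\,M(y)=g}Q_F^\ast(x,y).$$

This identity can fail even for $\phi=0$. Take two states that are swapped by a single action, and map both state-action pairs to the same goal $g$. Then $Q^\ast(x,g)=0$, while $Q^\ast(x,y)<0$ for both choices of $y$.

Lemma 1 makes such a reduction unnecessary.

**Proposition 3.** *For any onto mapping $M$ and any transition kernel, Eq. 5 implies*

$$Q_F^\ast(x,g)+Q_F^\ast(g,g')\le Q_F^\ast(x,g')\qquad\text{for all }x\in\mathcal X,\ g,g'\in\mathcal G.\tag{8}$$

**Proof:** Eq. 6 is preserved by infima, so it also holds for pairs of goals. If $M(x)=g$, then $Q_F^\ast(x,g)\le0$ and $Q_F^\ast(g,g')\le Q_F^\ast(x,g')$. If $g=g'$, use $Q_F^\ast(g,g)\le0$. Otherwise $p=-Q^\ast(x,g)$ and $q=-Q^\ast(g,g')$ are at least $1$, and Eq. 7 holds with $(x,g,g')$ in place of $(x^1,x^2,x^3)$. ∎

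Taking the infimum over all $x$ that map to a given goal yields the triangle inequality on $\mathcal G$ itself.

#### 3.1.3 Sharpness

Eq. 5 is restrictive when $\gamma$ is close to $1$. Particular potentials outside this range, such as $\phi=Q^\ast$, can still preserve the inequality. But a guarantee for *all* potentials with $\lambda Q^\ast\le\phi\le0$ requires $\lambda$ to be small, as the next two examples show. In both, $\lambda\ge0$.

**Example 2 (general goal mappings).** Take states $1,2,3$ on a path, with actions left, stay and right. A move off the path leaves the state unchanged. Let $M(x)$ be the next state. Then $Q^\ast(x,g)$ is $0$, $-1$ or $-(1+\gamma)$ according as $|M(x)-g|$ is $0$, $1$ or $2$. Set $\phi(x,g)=-\lambda$ when $|M(x)-g|=1$, and $\phi(x,g)=0$ otherwise. For $M(x)=1$, $g=2$ and $g'=3$, Eq. 8 becomes

$$2(1-\lambda)\ge1+\gamma,\qquad\text{that is,}\qquad\lambda\le\tfrac{1-\gamma}2 .$$

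So the constant in Proposition 3 is optimal for every $\gamma$.

**Example 3 (state-action goals).** Take two absorbing states and two actions. Let $x^1,x^2$ be the two pairs at the first state, and let $x^3$ be a pair at the second. Then $Q^\ast(x^1,x^2)=-1$ and $Q^\ast(x^1,x^3)=Q^\ast(x^2,x^3)=-\frac1{1-\gamma}$. Set $\phi=\lambda Q^\ast$, except that $\phi(x^1,x^3)=0$. For this triple, Eq. 4 becomes

$$(1-\lambda)\Big(1+\tfrac1{1-\gamma}\Big)\ge\tfrac1{1-\gamma},\qquad\text{that is,}\qquad\lambda\le\tfrac{1-\gamma}{2-\gamma}.$$

So the constant in Proposition 2 is within a factor $\frac2{2-\gamma}<2$ of optimal.

### 3.2 On-Policy Value Functions

We return to Case I. The second proposition of Valieva and Banerjee concerns policies that meet a progress condition. Their proof rewrites this condition as

$$\kappa\le Q^\ast-Q^\pi\le2\kappa\qquad\text{for some constant }\kappa>0.\tag{9}$$

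Their argument is valid for sparse rewards, but its extension to shaped rewards depends on the refuted theorem. Under Eq. 5 their argument goes through, and we repeat it here.

**Proposition 4.** *If $\phi$ satisfies Eq. 5 and $\pi$ satisfies Eq. 9, then Eq. 4 holds with $Q_F^\pi$ in place of $Q_F^\ast$.*

**Proof:** By Eq. 2, $Q_F^\ast-Q_F^\pi=Q^\ast-Q^\pi$. Eq. 9 and Proposition 2 therefore give

$$Q_F^\pi(x^1,x^2)+Q_F^\pi(x^2,x^3)\le Q_F^\ast(x^1,x^3)-2\kappa\le Q_F^\pi(x^1,x^3).\qquad∎$$

Admissibility is again insufficient. In the MDP of Proposition 1, let $\pi$ play the goal action with probability $1-\alpha$ at each step. Then $Q^\ast-Q^\pi$ is the constant $\kappa=\alpha\gamma/(1-\gamma)$, so Eq. 9 holds. The triangle inequality would require $\kappa\ge1-\delta$, which fails for small $\alpha>0$.

## 4 Related Work

Pitis et al. (2020) and Wang and Isola (2022) developed networks that enforce the triangle inequality, and Wang et al. (2023) built a goal-reaching algorithm on such models. Liu et al. (2023, Theorem 1) proved the inequality for the discounted sparse-reward model used here, and introduced metric residual networks.

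The closest antecedent of Lemma 1 is due to Myers et al. (2024, Lemma 3.3 and Theorem 3.4). For single-point goals in discrete processes, they use hitting times to prove a stronger, normalized form of the multiplicative inequality for $U$. We do not claim that inequality as new. Our proof of it applies the classical domination principle for Markov chains (see, e.g., Shparo, 1966) to the Bellman operator: a comparison that holds where reward is collected extends to the whole space. What we add is the counterexamples, the use of the product term to absorb a shaping potential, and the resulting sharp constant.

Potential-based shaping is due to Ng et al. (1999), and its state-action form to Wiewiora et al. (2003). Müller and Kudenko (2025) study how the scale and offset of a potential affect exploration, which is a different question from ours.

All our references to statements of Valieva and Banerjee concern the 2024 arXiv version. The abstract of the journal version (Valieva and Banerjee, 2025) also announces that dense rewards preserve the triangle inequality under a condition, but we have not checked that version's full text. We know of no earlier correction. Our examples do not contradict their experimental measurements. They also leave intact the bounds used there to clip the critic, which do not depend on the triangle inequality.

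## 5 Conclusion

Admissibility of a potential is equivalent to non-positivity of the shaped optimal value, and it does not imply the triangle inequality. The inequality does hold when $\frac{1-\gamma}2Q^\ast\le\phi\le0$, by one Bellman comparison and the bound $pq\ge(p+q)/2$ for $p,q\ge1$. For larger potentials, the function guaranteed to keep the inequality is $Q_F^\ast+\phi$, so a quasimetric constraint can safely be placed on that sum. We leave open the exact constant for state-action goals, which lies between $\frac{1-\gamma}2$ and $\frac{1-\gamma}{2-\gamma}$.

## References

Liu, B., Feng, Y., Liu, Q., & Stone, P. (2023). Metric residual networks for sample efficient goal-conditioned reinforcement learning. *AAAI*. arXiv:2208.08133.

Müller, H., & Kudenko, D. (2025). Improving the effectiveness of potential-based reward shaping in reinforcement learning. arXiv:2502.01307.

Myers, V., Zheng, C., Dragan, A., Levine, S., & Eysenbach, B. (2024). Learning temporal distances: Contrastive successor features can provide a metric structure for decision-making. *ICML*. arXiv:2406.17098.

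Ng, A. Y., Harada, D., & Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*.

Pitis, S., Chan, H., Jamali, K., & Ba, J. (2020). An inductive bias for distances: Neural nets that respect the triangle inequality. *ICLR*.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Shparo, D. I. (1966). Principles of potential theory and Markov chains. *Theory of Probability and Its Applications, 11*(3), 415–424.

Valieva, K., & Banerjee, B. (2024). Quasimetric value functions with dense rewards. arXiv:2409.08724.

Valieva, K., & Banerjee, B. (2025). Quasipseudometric value functions with dense rewards. *Transactions on Machine Learning Research*.

Wang, T., & Isola, P. (2022). On the learning and learnability of quasimetrics. *ICLR*.

Wang, T., Torralba, A., Isola, P., & Zhang, A. (2023). Optimal goal-reaching reinforcement learning via quasimetric learning. *ICML*. arXiv:2304.01203.

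Wiewiora, E., Cottrell, G., & Elkan, C. (2003). Principled methods for advising reinforcement learning agents. *ICML*.
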